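# The Best Expert over a Large Alphabet: Quasi-Perfect Feedback Codes and the Liar Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ experts who predict, online, a sequence of $\ell$ letters from an alphabet of size $q$. A counting argument limits how well the best of them can do on a random sequence. The limit is attained exactly when the experts form a quasi-perfect feedback code. For $q\ge 40$, large $\ell$, and radius $r\le(1/q-\epsilon)\ell$, we give a necessary and sufficient arithmetic condition for such a code to exist. It holds for all but at most $2q$ values of $n$ at each radius. In the same range, this solves exactly the $q$-ary Rényi–Ulam game with $r$ lies, as well as its pathological version. We also show that the fraction $1/q$ is best possible. Smaller alphabets, including the binary one, are not settled here.

**Key words.** Online prediction, expert advice, liar game, feedback code.

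## 1 Introduction

In *online prediction using expert advice*, a predictor and $n$ experts guess the letters of a sequence $\sigma=\sigma_1,\dots,\sigma_\ell$. We take the alphabet to be $\Sigma=\{0,\dots,q-1\}$ and write $Q=q-1$.

**Assumption 1.1** *Each expert guesses $\sigma_i$ as a function of $\sigma_1,\dots,\sigma_{i-1}$ and loses 1 for a mistake. After seeing these guesses, the predictor, who knows $\ell$, chooses $\tau\in\mathbb R^\Sigma$ with $\sum_a\tau(a)=1$. Then $\sigma_i$ is revealed and the predictor loses $1-\tau(\sigma_i)$.*

For a team $\Gamma$ of $n$ experts, let $L(\Gamma,\sigma)$ be the loss of its best member. Let $G(n,\ell)$ be the smallest worst-case gap between the predictor's loss and $L(\Gamma,\sigma)$ that an algorithm can guarantee. By Lemma 2.1 below,

$$G(n,\ell)=\frac{Q\ell}{q}-\min_\Gamma E[L(\Gamma,\sigma)],\tag{1.1}$$

where $\sigma$ is uniformly random. For $q=2$, negative entries of $\tau$ are never needed, and this is the usual game with absolute loss [4, 6]. For $q>2$ the permission to use negative entries matters, and we make no claim about the minimax gap without it.

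The *ball* of radius $k$ of an expert is the set of sequences on which the expert makes at most $k$ mistakes. Put

$$S(t,j)=\binom tjQ^j,\qquad V(t,k)=\sum_{j\le k}S(t,j),\qquad P_k=\frac{V(\ell,k)}{q^\ell}.$$

Every ball of radius $k$ has probability $P_k$. Independent random experts give the lower bound, and the union bound gives the upper bound, in

$$\frac{Q\ell}{q}-\sum_{k=0}^{\ell-1}(1-P_k)^n\ \le\ G(n,\ell)\ \le\ U(n,\ell):=\frac{Q\ell}{q}-\sum_{k=0}^{\ell-1}(1-nP_k)^+.\tag{1.2}$$

Chen and Ding [6] studied the lower bound for $q=2$. They asked for exact values when neither $n$ nor $\ell$ overwhelms the other. We determine, over large alphabets, when the upper bound is the exact value.

Call a team *quasi-perfect of radius $r$* if its balls of radius $r$ are disjoint and its balls of radius $r+1$ cover $\Sigma^\ell$. If $1/P_{r+1}\le n\le1/P_r$, then $G(n,\ell)=U(n,\ell)$ precisely when such a team exists.

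Each half of this definition has its own history. A team with disjoint balls of radius $r$ is a feedback code that corrects $r$ errors. Equivalently, it is a winning strategy in the Rényi–Ulam game with $n$ candidates, $\ell$ questions with $q$ possible answers, and $r$ lies. A team whose balls cover $\Sigma^\ell$ is a winning strategy in the *pathological* liar game.

For $q=2$, fixed $r$, and large $\ell$, Spencer [9] solved the first game. Ellis, Ponomarenko and Yan [8] solved the second up to an additive constant. See Aigner [2] for larger alphabets. When $r$ is proportional to $\ell$, the published results we know are much less precise. For $q=2$, Berlekamp [3] and Zigangirov [11] found the exponential growth rate of the largest $n$ in the first game. Cooper and Ellis [7] won the second with $n=O(\sqrt{\log\log\ell}/P_r)$. For $q\ge3$, Ahlswede, Deppe and Lebedev [1] found the growth rate in the first game for $r/\ell\ge1/q$ and for a countable set of smaller fractions.

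Our condition is the $q$-ary form of Spencer's. Given $n$, $\ell$, and $k\le\ell/2$, let $M_0^+=M_0^-=nV(\ell,k)$. For $0\le i<k$, consider the residue class

$$nV(\ell-1-i,k)\pmod{d_i},\qquad d_i=\gcd\{S(\ell-1-i,k-m):0\le m\le i\}.\tag{1.3}$$

Let $M_{i+1}^+$ be its least member that is at least $M_i^+/q$. Let $M_{i+1}^-$ be its greatest member that is at most $M_i^-/q$. Finally, put $M^\pm(k)=M_k^\pm$.

**Theorem 1.1** *Let $q\ge40$, $\epsilon>0$, and $\ell\ge\ell_0(q,\epsilon)$. Suppose that $0\le r\le(1/q-\epsilon)\ell$ and $1/P_{r+1}\le n\le1/P_r$. Then a quasi-perfect team of $n$ experts and radius $r$ exists if and only if*

$$M^+(r)\le q^{\ell-r}\qquad\text{and}\qquad M^-(r+1)\ge q^{\ell-r-1}.\tag{1.4}$$

*The first inequality holds whenever $n\le1/P_r-q$, and the second whenever $n\ge1/P_{r+1}+q$.*

**Corollary 1.1** *Let $q\ge40$, $\epsilon>0$, $\ell\ge\ell_0(q,\epsilon)$, and $1\le r\le(1/q-\epsilon)\ell$. The Rényi–Ulam game with $r$ lies can be won if and only if $M^+(r)\le q^{\ell-r}$. The pathological game with $r$ lies can be won if and only if $M^-(r)\ge q^{\ell-r}$. In both games, the extremal $n$ differs from the sphere bound $q^\ell/V(\ell,r)$ by less than $q+1$.*

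**Proof.** Both conditions are necessary by Lemma 2.2. The first forces $n\le1/P_r$. If $n\ge1/P_{r+1}+q$, then Theorem 1.1 applies. Otherwise, apply it to $\lceil1/P_{r+1}\rceil+q$ experts and discard some of them. For the second game, argue in the same way with radius $r-1$, adding arbitrary experts if necessary. The last assertion follows from Lemma 2.2(ii). ∎

**Further remarks on Theorem 1.1.**

(a) A quasi-perfect team maximizes $P(L(\Gamma,\sigma)\le k)$ for all $k$ at once. It is therefore an optimal feedback code for every $q$-ary symmetric channel with error probability below $Q/q$, and it meets the sphere-packing bound with equality. Compare [10] for codes without feedback.

(b) When $G=U$, an optimal algorithm is explicit; see the remark after Lemma 2.1. It uses the binomial weights of [5].

(c) Weights and tables of winning positions come from Berlekamp [3]. The use of experts with no mistakes to spare for balancing, and the congruences (1.3), follow Spencer [9]. Two further devices let the proof reach $1/q$. One is a product formula that makes room for an expert who is far ahead. The other sends some branches of the game to a table, which increases the margin for rounding errors on the remaining branches.

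The fraction $1/q$ cannot be increased. The next result is an averaged form of Berlekamp's translation bound [1, 3].

**Theorem 1.2** *For $q\ge3$ and $\epsilon>0$, there is $c>0$ such that the following holds for all large $\ell$. If $1/P_{r+1}\le n\le1/P_r$ and $1/q+\epsilon\le r/\ell\le Q/q-\epsilon$, then $G(n,\ell)\le U(n,\ell)-c$. In particular, no team of $n$ experts is quasi-perfect.*

Together, the two theorems locate a sharp threshold.

**Corollary 1.2** *Fix $q\ge40$ and $1<\rho<q$, and let $n=\rho^{\ell+o(\ell)}$. Under Assumption 1.1:*

(i) *If $\rho>Q^{1-2/q}$, then $0\le U(n,\ell)-G(n,\ell)\le5q/n$ for all large $\ell$. Moreover, $G(n,\ell)=U(n,\ell)$ unless $|n-1/P_k|<q$ for some $k$.*

(ii) *If $\rho<Q^{1-2/q}$, then $\liminf_{\ell\to\infty}(U(n,\ell)-G(n,\ell))>0$.*

**Proof.** By Stirling's formula, $P_{\lfloor\delta\ell\rfloor}^{-1/\ell}$ tends to a continuous, strictly decreasing function of $\delta\in[0,Q/q]$. Its values at $0$, $1/q$, and $Q/q$ are $q$, $Q^{1-2/q}$, and $1$. So the two theorems leave only the case $|n-1/P_k|<q$ of (i). In that case, put $n'=\lfloor1/P_k\rfloor-q$. Then

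$$G(n,\ell)\ge G(n',\ell)=U(n',\ell)\ge U(n,\ell)-(2q+1)\sum_{j\le k}P_j,$$

and $\sum_{j\le k}P_j\le2P_k\le2/n'$. ∎

**Remaining questions.** Our estimates require $q\ge40$, so they do not answer the binary questions of [6]. We expect Theorem 1.1 to hold for every $q\ge3$. For $q=2$, we expect it to hold with $1/q$ replaced by Berlekamp's fraction $(3-\sqrt5)/4$. We also leave open the window $r=\ell/q+o(\ell)$.

Section 2 contains the general tools. Theorem 1.2 is proved in Section 3, and Theorem 1.1 in Section 4.

## 2 Preliminaries

The first lemma is a standard backward induction; compare [4].

**Lemma 2.1** *Identity (1.1) holds. For $q=2$, an optimal predictor needs no negative entries.*

**Proof.** On a uniformly random sequence, every algorithm has expected loss $Q\ell/q$. Hence $G(n,\ell)$ is at least the right side of (1.1).

Conversely, given the current losses, let $\Psi$ be the least expected final loss of the best expert, over all choices of future advice. After the next guesses are shown, let $\Psi_a$ be its value if the next letter is $a$. The average $\bar\Psi$ of these values is at least $\Psi$. Choose $\tau(a)=1/q+\bar\Psi-\Psi_a$. The loss in this round is at most $Q/q$ plus the increase in $\Psi$. Summing over the rounds proves (1.1). For $q=2$ we have $|\Psi_0-\Psi_1|\le1$, so $\tau\ge0$. ∎

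Suppose that $t$ rounds remain and $c_m$ experts have made $m$ mistakes. Then

$$W_k=\sum_m c_mV(t,k-m)$$

counts the pairs formed by an expert and a continuation in that expert's ball of radius $k$. It equals the sum of its $q$ possible next values. Thus the preceding algorithm also works with $\Psi=\sum_{k<\ell}(1-W_k/q^t)^+$, and then it guarantees the gap $U(n,\ell)$.

**Lemma 2.2** *Let $k\le\ell/2$.*

(i) *If the balls of radius $k$ are disjoint, then $M^+(k)\le q^{\ell-k}$. If they cover $\Sigma^\ell$, then $M^-(k)\ge q^{\ell-k}$.*

(ii) $(n-q)V(\ell,k)\le q^kM^-(k)\le nV(\ell,k)\le q^kM^+(k)\le(n+q)V(\ell,k)$.

**Proof.** After $i+1\le k$ rounds, every expert contributes $V(\ell-1-i,k)$ modulo $d_i$ to $W_k$. So $W_k$ lies in the class (1.3). If the letter with the largest next value is always chosen, then $W_k\ge M^+(k)$ after $k$ rounds. Disjointness requires $W_k\le q^{\ell-k}$ at that point. The argument for covering is symmetric.

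For (ii), we have $0\le\pm(qM^\pm_{i+1}-M_i^\pm)\le qS(\ell-1-i,k-i)$. The identity $V(t,j)=S(t-1,j)+qV(t-1,j-1)$ gives $\sum_{i<k}q^iS(\ell-1-i,k-i)\le V(\ell,k)$, and the result follows. ∎

Now give each expert a *level*, the number of further mistakes allowed to that expert. An expert whose level becomes negative is removed. A *position* is the sequence $A=(A_0,A_1,\dots)$, where $A_j$ is the number of experts of level at least $j$. With $t$ rounds left, its *weight* is $\sum_jA_jS(t,j)$.

A *move* assigns a guess to every expert and produces a position $A^a$ for each letter $a$. Here $A_j^a-A_{j+1}$ is the number of experts of level $j$ who guess $a$. So integer sequences $A^a$ arise from a move exactly when

$$A_j^a\ge A_{j+1}\qquad\text{and}\qquad\sum_aA_j^a=A_j+QA_{j+1}\qquad(j\ge0).\tag{2.1}$$

The weights of the $A^a$ add up to the weight of $A$. Call $A$ *perfect* if the moves can be chosen so that exactly one expert survives on every continuation.

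The next lemma lets us work with upper bounds only.

**Lemma 2.3** *Let $A$ have weight $q^t$, with $t\ge1$ rounds left. Let $B$ and $B^a$ ($a\in\Sigma$) be integer sequences such that, for all $j\ge1$ and all $a$, we have $A_j\le B_j$ and*

$$B_j^a\ge B_{j+1},\qquad\sum_aB_j^a\ge B_j+QB_{j+1},\tag{2.2}$$

$$B_1+\sum_{j\ge1}B_j^aS(t-1,j)\le q^{t-1}.\tag{2.3}$$

*Then there is a move in which every $A^a$ has weight $q^{t-1}$ and satisfies $A_j^a\le B_j^a$ for all $j\ge1$.*

**Proof.** For $j\ge1$ we have $qA_{j+1}\le A_j+QA_{j+1}\le\sum_aB_j^a$. So we can choose integers $A_j^a\in[A_{j+1},B_j^a]$ with the sum required in (2.1). Define $A_0^a$ so that $A^a$ has weight $q^{t-1}$. By (2.3), $A_0^a\ge A_1$. Since $A$ has weight $q^t$, we also have $\sum_aA_0^a=A_0+QA_1$. ∎

A *frame* is a pair $(t,h)$ of nonnegative integers with $R:=t-1-h\le h$. Think of $h$ as the level of a leading expert, who may be fictitious. For $t\ge1$, the successors $(t-1,h_a)$ of the frame are defined as follows, where $R_a=t-2-h_a$.

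- If $R<h$, then $h_0=h$, and $h_a=h-1$ for $a\ne0$. Thus $R_0=R-1$, and $R_a=R$ for $a\ne0$.
- If $R=h$, which we call a *tie*, then $h_a=h$ and $R_a=R-1$ for all $a$.

For a nonnegative sequence $\xi$, put

$$B_j=[j\le h]+[j\le R]\,\lfloor\xi_jQ^{t-2j}\rfloor,\tag{2.4}$$

where $[\,\cdot\,]$ denotes an indicator. The *table* of the frame is the sequence (2.4) with $\xi\equiv1$. It is the $q$-ary counterpart of Berlekamp's table; compare also [1].

**Lemma 2.4** *The table of $(t,h)$ has weight $q^t$, and the tables of the successors arise from it by a move. A position of weight $q^t$ that is bounded by the table for all $j\ge1$ is perfect.*

**Proof.** The weight is $V(t,h)+\sum_{j\le R}\binom tjQ^{t-j}=q^t$. The inequalities in (2.1) are immediate. For the equalities, put $s=t-2j$. If $j<h$, the first terms of (2.4) contribute $q$ to both sides. The second terms give $qQ^{s-1}=Q^s+Q\cdot Q^{s-2}$ when $j<R$, and $Q\cdot Q^{s-1}=Q^s$ when $j=R$. They vanish when $j>R$. If $j=h$, both sides equal $q$ in a tie and 1 otherwise. If $j>h$, both sides vanish.

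The tables therefore satisfy (2.2) and (2.3). The last assertion follows from Lemma 2.3 by induction on $t$. ∎

## 3 Proving Theorem 1.2

We count overlaps that are forced in the last few rounds. Let $N(\sigma)$ be the number of experts who make at most $r$ mistakes on $\sigma$.

**Lemma 3.1** *If $m\le r$ and $2m\le\ell$, then*

$$E[(N-1)^+]\ge\frac1{2q^{2m}}\left(\frac{nV(\ell-2m,r-m)}{q^{\ell-2m}}-1\right).$$

**Proof.** Fix the first $\ell-2m$ letters, and suppose that $Y$ experts have made at most $r-m$ mistakes. Form $\lfloor Y/2\rfloor$ disjoint pairs of them. For each pair, follow the guesses of one member for $m$ rounds and then those of the other for $m$ rounds. Both members finish with at most $r$ mistakes. So the sum of $(N-1)^+$ over all continuations is at least $(Y-1)/2$. Now average over the first $\ell-2m$ letters. ∎

**Proof of Theorem 1.2.** Put $\delta=r/\ell$. Since $\delta\ge1/q$, we have $nP_r\ge P_r/P_{r+1}\ge q^{-2}$. For fixed $m$, uniformly in the given range of $\delta$,

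$$\frac{q^{2m}V(\ell-2m,r-m)}{V(\ell,r)}=\left(\frac{q^2\delta(1-\delta)}Q\right)^m+o(1).$$

The quantity in parentheses equals $1+q^2(\delta-1/q)(Q/q-\delta)/Q$, which is at least $1+\epsilon^2$. Hence, for a suitable $m=m(q,\epsilon)$ and large $\ell$, Lemma 3.1 gives $E[(N-1)^+]\ge q^{-2m}$. Every team therefore satisfies

$$P(L(\Gamma,\sigma)>r)=1-nP_r+E[(N-1)^+]\ge1-nP_r+q^{-2m}.$$

The theorem follows from (1.1), using the union bound for all other radii. ∎

## 4 Proving Theorem 1.1

By Lemma 2.2, it remains to show that (1.4) is sufficient. We first describe a large family of perfect positions. We then show that this family can be reached after half of the rounds.

Throughout, $q\ge40$ and $T=\lfloor\ell/2\rfloor$. Let $\Phi(t,k)=P(\mathrm{Bin}(t,1/q)\le k)$. Note that

$$q\Phi(t,k)=\Phi(t-1,k-1)+Q\Phi(t-1,k),\qquad\Phi(t-1,k-1)\le\Phi(t,k)\le\Phi(t-1,k).$$

A *profile* consists of real numbers $x_j(t)$, for $4\le t\le T$, and integers $\kappa(t)\in[0,q/4]$, for $5\le t\le T$. We require the following conditions for all $j\ge1$.

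**(P1)** If $3j<t$, then $0\le x_j(t)\le(q/Q)^{t-j}$. Also, $x_j(3j+1)\le1/2$.

**(P2)** If $3j+2\le t$, then $-1/2\le x_{j+1}(t)\le Qx_j(t-1)$ and

$$\kappa(t)+(q-\kappa(t))\,x_j(t-1)=Qx_j(t)+x_{j+1}(t).$$

**(P3)** If $\kappa(t)>0$, then $x_j(t)\le2$ for $3j<t$, and $x_j(t-1)\le1+3x_{j+1}(t)^+$ for $3j+2\le t$.

**(P4)** If $4\le t<T$, then

$$x_1(t+1)Q^{t-1}+\sum_{1\le j<t/3}x_j(t)\binom tjQ^{t-j}\le q^t-(0.61q)^t.$$

Given a profile and a frame $(t,h)$, define the *bound* of the frame by (2.4), with

$$\xi_j=\begin{cases}x_j(t)\,\Phi(t-j,R-j)+2^{3j-t}&\text{if }3j<t,\\ 1&\text{if }3j\ge t.\end{cases}\tag{4.1}$$

The factor $\Phi$ makes room for the leader. The term $2^{3j-t}$ absorbs all errors.

**Lemma 4.1** *Let $4\le t\le T$. If a position has weight $q^t$ and is at most the bound of some frame $(t,h)$ for all $j\ge1$, then it is perfect.*

**Proof.** We use induction on $t$. For $t=4$, condition (P1) shows that the bound is at most the table, so Lemma 2.4 applies.

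Let $t\ge5$ and $\kappa=\kappa(t)$. Declare $\kappa$ of the nonzero letters *closed* and all other letters *open*. Let $B$ be the bound of $(t,h)$. Let $B^a$ be the table of $(t-1,h_a)$ if $a$ is closed, and its bound if $a$ is open. By Lemma 2.3, Lemma 2.4 and the induction hypothesis, it suffices to prove two claims.

*Claim 1. The inequalities (2.2) hold.*

If $t\le3j+1$ or $j>R$, then every $B_j^a$ equals its table value, while $B_j$ and $B_{j+1}$ are at most theirs. Lemma 2.4 settles these cases.

Assume from now on that $t\ge3j+2$ and $j\le R$. Then $j<h$, so the first terms of (2.4) cancel from both sides of (2.2). Write $\xi^a$ for the sequence that defines $B^a$. Set $\xi_i=0$ for $i>R$ and $\xi_i^a=0$ for $i>R_a$. Put

$$x=x_j(t),\quad y=x_{j+1}(t),\quad x'=x_j(t-1),\quad g=2^{3j-t},\quad f=\min\{1,8g\},$$

$$\phi=\Phi(t-j,R-j),\quad\phi_0=\Phi(t-1-j,R-1-j),\quad\phi_1=\Phi(t-1-j,R-j).$$

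By (P1), $y$ can be negative only if $t\le3j+3$, and then $f=1$. Therefore

$$\xi_{j+1}\le y^+\phi_0+f,\qquad y\ge y^+-f/2.\tag{4.2}$$

The first inequality in (2.2) follows from $Q\xi_j^a\ge\xi_{j+1}$, which is trivial if $j=R$. If $j<R$ and $a$ is open, then $Q\xi_j^a\ge Q(x'\phi_0+2g)\ge y^+\phi_0+f$ by (P2). If $a$ is closed, then $\xi_{j+1}\le3\le Q$ by (P3).

For the second inequality, let $X$ be the sum $\sum_a\xi_j^a$ with the error terms $2g$ omitted. We show that

$$X\ge Qx\phi+\xi_{j+1}-18g.\tag{4.3}$$

Suppose first that there is no tie. By (P2),

$$\begin{aligned}X&=\kappa+x'(q\phi-\kappa\phi_1)\\&=(Qx+y)\phi+\kappa(1-\phi)-\kappa x'(\phi_1-\phi)\\&\ge(Qx+y)\phi+\kappa(1-x')(\phi_1-\phi).\end{aligned}$$

Condition (P3) gives $\kappa(1-x')\ge-Qy^+$. Also, $Q(\phi_1-\phi)=\phi-\phi_0$. Hence $X\ge Qx\phi+y^+\phi_0-f/2$. Now (4.3) follows from (4.2), since $3f/2\le12g$.

Suppose next that there is a tie. Then

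$$X=\kappa+(q-\kappa)x'\phi_0\ge(Qx+y)\phi_0\ge Qx\phi+\xi_{j+1}-3f/2-D,$$

where $D=Qx(\phi-\phi_0)$. Put $i=R-j\ge1$, so that $t=2j+2i+1$. By (P1),

$$D=Qx\binom{j+2i}{i}Q^{-i}\left(\frac Qq\right)^{t-j}\le\frac38\,2^{j+2i}Q^{1-i}=12g\left(\frac{16}Q\right)^{i-1}.$$

If $i\ge2$, then $D\le5g$ and $3f/2\le12g$. If $i=1$, then $j=1$ and $g=1/4$, so $D\le12g$ and $3f/2=6g$. This proves (4.3).

The omitted error terms add up to at least $2(q-\kappa-1)g\ge(Q+19)g$. Therefore

$$\sum_a\xi_j^a\ge Q\xi_j+\xi_{j+1}+g.$$

Multiply by $Q^{t-1-2j}$. The surplus $gQ^{t-1-2j}\ge(Q/2)^2\ge q$ covers the $q$ roundings, and Claim 1 follows.

*Claim 2. Inequality (2.3) holds.*

If $a$ is closed, then (2.3) says that $B_1\le1+[R_a\ge0]Q^{t-1}$. This holds because $B_1\le1+3[R\ge1]Q^{t-2}$.

Let $a$ be open, and put $u=t-1$ and $\psi=\Phi(u,R_a)$. The first terms of (2.4) contribute at most $V(u,h_a)=q^u(1-\psi)$ to the left side of (2.3). If $R_a<0$, there are no other terms. Otherwise, $\psi\ge(Q/q)^u$, and every factor $\Phi$ that occurs is at most $\psi$. By (P4), the terms involving the profile contribute at most $\psi(q^u-(0.61q)^u)$. The remaining terms contribute at most

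$$\sum_{j\ge0}2^{3j-u}\binom ujQ^{u-j}=\left(\frac{Q+8}2\right)^u\le(0.61Q)^u\le\psi(0.61q)^u.$$

Here the term $j=0$ covers the error term of $B_1$. The total is at most $q^u$, and the lemma is proved. ∎

We now construct a profile. From here on, $n$ and $r$ are as in Theorem 1.1. All estimates are for $\ell\to\infty$, uniformly in $n$ and $r$.

Choose $\theta\in[0,1]$ with $n((1-\theta)P_r+\theta P_{r+1})=1$. Put $p_k=nS(\ell,k)/q^\ell$ for $k\le r$, and $p_{r+1}=\theta nS(\ell,r+1)/q^\ell$. These numbers add up to 1. For $0\le j\le t\le T$, define

$$z_j(t)=q^tQ^{j-t}\sum_{k=0}^{r+1}p_k\binom{\ell-t}{k-j}\Big/\binom\ell k.\tag{4.4}$$

The sequence $Q^{t-2j}z_j(t)$ is the average position when a fraction $\theta$ of the experts start at level $r+1$ and the others start at level $r$. Pascal's rule and Vandermonde's identity give

$$qz_j(t-1)=Qz_j(t)+z_{j+1}(t),\qquad\sum_jz_j(t)\binom tjQ^{t-j}=q^t.\tag{4.5}$$

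Put $\beta=qr/\ell$, $\eta=1-\beta$, and $\omega=1+\eta/Q$. Note that $\omega\ge1+\epsilon$.

**Lemma 4.2** *For large $\ell$, the following hold.*

(i) *$0\le z_j(t)\le(q/Q)^{t-j}$, $\ z_{j+1}(t)\le2z_j(t-1)$, and $z_0(t)Q^t\ge(q-2)^t$.*

(ii) *$z_j(3j+1)\le e^{-\epsilon j/4}$ for $j\ge1$.*

(iii) *For bounded $t$, we have $z_j(t)=\beta^j\omega^{t-j}+o(1)$.*

**Proof.** The coefficient of $p_k$ in (4.4) vanishes if $k<j$. Otherwise, it equals

$$\prod_{i=0}^{j-1}\frac{q(k-i)}{\ell-i}\ \prod_{i=0}^{t-j-1}\frac qQ\cdot\frac{\ell-k-i}{\ell-j-i}.\tag{4.6}$$

Since $k\le\ell/q$ and $t\le\ell/2$, this gives the first and third assertions of (i). For the second, the ratio of the corresponding coefficients is $q(k-j)/(\ell-t+1)\le2$.

For (ii), put $b=\ell-qk\ge\max\{Q,\epsilon\ell\}$ and $\alpha_i=(b+Qi)/(\ell-i)$. The factors of the first product in (4.6) are $1-\alpha_i$. Those of the second are at most $1+\alpha_j/Q$. With $v=(b+Qj)/\ell\ge\epsilon$, we have $\sum_{i<j}\alpha_i\ge jv/2$ and $\alpha_j\le2v$. So, at $t=3j+1$, the product (4.6) is at most $\exp(-jv/2+6jv/Q)\le e^{-\epsilon j/4}$.

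For (iii), note that $p_{k-1}\le p_k/2$ for $k\le r$. The terms with $k<r-\sqrt\ell$ are thus negligible. For the other terms, the coefficient of $p_k$ is $\beta^j\omega^{t-j}+o(1)$. ∎

If $\beta$ is close to 1, then $z_j(3j+1)$ exceeds $1/2$ for small $j$. We use closed letters to magnify its distance from 1.

**Lemma 4.3** *For large $\ell$, there is a profile with $x_j(T)=z_j(T)$ for all $j$.*

**Proof.** Put $\mu_j=1-\beta^j\omega^{2j+1}$ for $j\ge1$. Since $\beta\le e^{-\eta}\le\omega^{-Q}$, the sequence $\mu_j$ is nondecreasing, and

$$1-\mu_j\le\omega^{-36j},\qquad\mu_1=\eta-\beta(\omega^3-1)\ge\eta(1-3/Q)\ge0.92\eta.$$

We record two consequences. If $t\ge3j+2$, then

$$1-\beta^{j+1}\omega^{t-j-1}\le1-\beta(1-\mu_j)\le\eta+\mu_j\le2.1\mu_j.\tag{4.7}$$

In particular, $\mu_{j+1}\le2.1\mu_j$. If $t\le3j+4$ and $\mu_j\le0.7$, then

$$\omega^t\le(1-\mu_j)^{-1/5}\le1+\mu_j.\tag{4.8}$$

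Let $J(t)=\lfloor(t-2)/3\rfloor$ and $\lambda(T)=1$. For $t=T,T-1,\dots,5$, define

$$\kappa(t)=\begin{cases}\lfloor q/4\rfloor&\text{if }\lambda(t)\mu_{J(t)}<0.51,\\0&\text{otherwise,}\end{cases}\qquad\lambda(t-1)=\frac{q\,\lambda(t)}{q-\kappa(t)}.$$

Then set

$$x_j(t)=1+\lambda(t)(z_j(t)-1).$$

The equation in (P2) follows from (4.5). The second identity in (4.5) also holds with $x$ in place of $z$.

There is $t_0=t_0(q,\epsilon)$ such that $\kappa(t)=0$ for $t>t_0$, and $z_j(3j+1)\le1/2$ for $3j+1>t_0$. Thus $\lambda$ is bounded. For $t\le t_0$, Lemma 4.2(iii) gives

$$x_j(t)=\bar x_j(t)+o(1),\qquad\text{where }\ \bar x_j(t)=1+\lambda(t)(\beta^j\omega^{t-j}-1).$$

Each nonzero $\kappa(t)$ multiplies $\lambda$ by a factor in $[1.3,\,4/3]$. We claim that $\lambda(3j+1)\mu_j\ge0.51$ whenever $3j+4\le T$. The three times $t$ with $J(t)=j$ are $3j+2$, $3j+3$, and $3j+4$. The claim is immediate if $\kappa$ vanishes at one of them. Otherwise, since $1.3^3>2.1$,

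$$\lambda(3j+1)\mu_j\ge\lambda(3j+4)\mu_{j+1},$$

and the claim follows by downward induction. Hence $\bar x_j(3j+1)\le0.49$ for $3j+1\le t_0$. This proves the last part of (P1).

Where $\lambda=1$, the other conditions follow from Lemma 4.2(i). In particular, if $\lambda(t)=1$, then $q^t$ exceeds the left side of (P4) by at least

$$z_0(t)Q^t-z_1(t+1)Q^{t-1}\ge(1-2/Q)(q-2)^t\ge(0.61q)^t.$$

Now suppose that $\lambda(t)>1$. The rule at the most recent increase of $\lambda$ shows that

$$\lambda(t)\mu_j\le0.68\quad\text{for }3j<t,\qquad\text{and hence}\quad\lambda(t)\eta\le0.74.\tag{4.9}$$

Together with (4.7) and (4.8), this gives:

1. $\bar x_j(t)\ge0.32$ and $\bar x_j(t+1)\ge0.32$ for $1\le j<t/3$;
2. $\bar x_j(t)\le1.68$ and $\bar x_j(t+1)\le1.68$ for all $j$;
3. $\bar x_{j+1}(t)\ge-0.43$ for $j\ge1$ and $3j+2\le t$;
4. $1-j\le\bar x_j(t)\le1+\lambda(t)(\omega^{t-j}-1)\le(1+0.74/Q)^{t-j}$ for $0\le j\le t$.

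These imply (P1) at time $t$, the lower bound in (P2) at time $t$, and the upper bound in (P2) at time $t+1$.

They also imply (P3) at time $t+1$. Its first part is item 2. For the second part, if $j<J(t+1)$, use items 1 and 2 together with $1.68<1+3\cdot0.32$. If $j=J(t+1)$, then $t\le3j+3$. So $\beta^j\omega^{t-j}\le1/\omega$, and $x_j(t)<1$ for large $\ell$.

It remains to check (P4) when $\lambda(t)>1$. By item 4, $x_0(t)\ge1-o(1)$ and $x_j(t)\ge-j$. For $t\ge4$,

$$\sum_{j\ge t/3}j\binom tjQ^{t-j}\le\sum_jj\,2^{3j-t}\binom tjQ^{t-j}=\frac{8t}{Q+8}\left(\frac{Q+8}2\right)^t\le0.1\,Q^t.$$

So $q^t$ exceeds the left side of (P4) by at least $(0.9-2/Q-o(1))Q^t\ge(0.61q)^t$. The lemma is proved. ∎

Next, we play the first $\ell-T$ rounds. Write $V=V(\ell,r+1)$, and note that $V\le(eqQ)^{\ell/q}\le(5/4)^\ell$. After $i$ rounds, let $c_m$ be the number of experts with $m$ mistakes, and let $\bar c_m=nS(i,m)/q^i$. For $m\le i\le\ell-T$, we have

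$$\bar c_m\ge q^T/V\ge5^\ell/q.\tag{4.10}$$

**Lemma 4.4** *Suppose that (1.4) holds. The first $\ell-T$ rounds can be played so that, whatever the letters are, they end with*

$$W_r\le q^T\le W_{r+1}\qquad\text{and}\qquad|c_m-\bar c_m|\le6q\ell V\quad(0\le m\le r+1).$$

**Proof.** Since $P_{r+1}\ge4P_r$, either $nP_r\le1/2$ or $nP_{r+1}\ge2$. Let $k=r+1$ in the first case, and $k=r$ otherwise. We balance $W_k$ as well as possible, while maintaining $|c_m-\bar c_m|\le6qiV$ after $i$ rounds.

In round $i+1$, put $m^*=\min\{i,k\}$, and $S_m=S(\ell-1-i,k-m)$ for $m\le m^*$. Let $d$ be the greatest common divisor of these numbers. Thus $d=d_i$ if $i<k$, and $d=1$ otherwise. If $y_m^a$ experts with $m$ mistakes guess $a$, then the next value of $W_k$ on letter $a$ is

$$C+\sum_{m\le m^*}y_m^aS_m,$$

where $C$ depends neither on $a$ nor on the guesses.

Start by dividing every class of experts as evenly as possible. The $q$ next values are congruent modulo $d$ and differ by at most $V$. Choose target values in the same residue class, with the same sum, that differ by at most $d$. Each required change is a multiple of $d$ of absolute value at most $2V$.

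Such a change is an integer combination of the $S_m$ whose coefficients have absolute value at most $3V$. To see this, take any integer combination and reduce the coefficients with $m<m^*$ modulo $S_{m^*}$. Add these coefficients to $y_m^a$ for each $a\ne0$, and compensate at $a=0$. Then $|y_m^a-c_m/q|\le3qV$. By (4.10), the move is legal. It increases the largest error $|c_m-\bar c_m|$ by at most $6qV$.

For $i\le k$, induction gives $M_i^-\le W_k\le M_i^+$ after $i$ rounds. After that, each next value is $\lfloor W_k/q\rfloor$ or $\lceil W_k/q\rceil$. So (1.4) gives the required inequality for $W_k$.

For the other radius, the average value is at most $q^T/2$ or at least $2q^T$, as appropriate. The actual value differs from it by $O(\ell^2V^2)=o(q^T)$. The other inequality follows. ∎

**Proof of Theorem 1.1.** Play the first $\ell-T$ rounds as in Lemma 4.4. Give level $r-m$ to each expert with $m$ mistakes. The resulting position has weight $W_r\le q^T$. We now *promote* some experts by one level, so that the weight becomes exactly $q^T$. Promoting an expert with $m\le r+1$ mistakes adds $S(T,r+1-m)$ to the weight.

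Allow at most

$$u_m=\min\{c_m,\ \lceil\theta\bar c_m\rceil+2^\ell\}$$

promotions among the experts with $m$ mistakes. Using all of them gives weight at least $q^T$. Indeed, if $u_m=c_m$ for every $m$, the weight is $W_{r+1}$. Otherwise, the choice of $\theta$ and Lemma 4.4 show that it is at least $q^T+2^\ell-O(\ell^2V^2)\ge q^T$.

Each promotion adds at most $V$. There are $u_{r+1}\ge V$ allowed promotions that add exactly 1. So some selection of the allowed promotions gives weight exactly $q^T$. Let $A$ be the resulting position. Then $A_j=0$ for $j>r+1$. For $1\le j\le r+1$, formula (4.4) gives

$$A_j\le\sum_{m\le r-j}\bar c_m+\theta\bar c_{r+1-j}+3^\ell=Q^{T-2j}z_j(T)+3^\ell.\tag{4.11}$$

Take the profile of Lemma 4.3 and the frame $(T,\lfloor T/2\rfloor)$, for which $R+1\ge T/2$. For $j\le r+1$, we have $3j<T$ and $j\le R$. By Lemma 4.2(i),

$$z_j(T)\bigl(1-\Phi(T-j,R-j)\bigr)\le2^{T-j}Q^{j-T/2}=2^{3j-T}\left(\frac{16}Q\right)^{T/2-j}\le\frac12\,2^{3j-T}.$$

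Moreover,

$$Q^{T-2j}2^{3j-T}\ge(Q/2)^{T-2j}\ge19^{0.44\ell}\ge2\cdot3^\ell.$$

By (4.1) and (4.11), the position $A$ is at most the bound of this frame for all $j\ge1$. Lemma 4.1 shows that $A$ is perfect.

Continue the play so that exactly one expert survives on every continuation, and let removed experts guess arbitrarily. Every expert with at most $r$ mistakes survives, so the balls of radius $r$ are disjoint. The survivor has at most $r+1$ mistakes, so the balls of radius $r+1$ cover $\Sigma^\ell$. The team is therefore quasi-perfect. ∎
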